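# Property testing of algebraic structure in matrices and tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Krauthgamer and Sasson showed that low rank can be tested by reading a random submatrix of constant size. Low rank means that certain polynomials, the minors, vanish. We ask what happens for arbitrary polynomials. We consider hereditary properties of arrays of a fixed order, and measure distance by the fraction of entries changed.

We prove that over an algebraically closed field, every such property defined by polynomial equations is testable with one-sided error and a number of queries independent of the array's size, provided the entries range over a projective variety. For scalar entries, this means allowing the value $\infty$. The proviso is exact: the statement fails for every quasi-projective variety that is not projective. Over an arbitrary field we prove a removal lemma: if a polynomial identity holds on almost all small subarrays, then erasing a small fraction of the entries destroys all its violations. These two results give no explicit bounds. In characteristic zero, for tensor properties that are defined by equations and preserved by linear maps, the value $\infty$ is not needed, and a subtensor of side $O(1/\epsilon)$ suffices, with a constant depending on the property.

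## 1 Introduction

Many kinds of low-dimensional structure are described by polynomial equations among the entries of a data array. A matrix has rank at most $d$ when its minors of size $d+1$ vanish. Distances in a low-dimensional Euclidean space satisfy the Cayley–Menger equations. Complex tensors of small border rank or small slice rank also form algebraic varieties.

Krauthgamer and Sasson [KS03] proved that the minors describe low rank robustly. If an $\epsilon$-fraction of a matrix must be changed to bring its rank down to $d$, then a random submatrix of side $O(d/\epsilon)$ is likely to have larger rank. Their proof uses linear algebra to rebuild the matrix from the sample. It leaves open whether robustness is a feature of determinants or of polynomial equations in general.

**Property testing.** A property is *testable* if arrays that have it can be distinguished from arrays that are $\epsilon$-far from it with a number of queries independent of the array's size. It is *hereditary* if it survives relabeling and deleting indices. Over a fixed finite alphabet, every hereditary property is testable [AS08, RS09, AT10]. For numerical data this is false, and even the triangle inequality is not testable [TT26].

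Equations can fail too. A matrix with entries $A_{uv}=1/(a_u-a_v)$ satisfies
$$A_{uv}A_{vw}+A_{vw}A_{wu}+A_{wu}A_{uv}=0 \tag{1}$$
for distinct $u,v,w$. Suppose that the numbers $a_u$ come in equal pairs. A small sample sees no such pair, yet no choice of the few undefined entries satisfies (1). The value they need is $\infty$. Our main result is that, over an algebraically closed field, missing points at infinity are the only obstruction to testing hereditary properties defined by equations.

### 1.1 Our results

The order of the arrays is any fixed integer. We call a property *algebraic* if, for each array size, it is defined by polynomial equations. Their number and degrees may grow arbitrarily with the size. All bounds concern queries and not running time.

**General algebraic structure.** We show the following in Section 2.

- Every hereditary algebraic property of arrays with entries in a projective variety over an algebraically closed field is testable with one-sided error (Theorem 2.4).
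- Over any field, every hereditary property is testable up to Zariski closure. That is, suppose a random subarray of sufficiently large constant side has the property with probability at least $1/3$. Then an $\epsilon$-fraction of the entries can be erased so that the rest satisfy every polynomial equation that the property imposes on them (Theorem 2.3).
- Every polynomial identity has a removal lemma, whose constants depend neither on the field nor on the coefficients (Theorem 2.5). This yields a removal lemma for polynomial functional equations on finite abelian groups (Corollary 2.6).

These proofs use compactness and give no explicit bounds. Bounds polynomial in $1/\epsilon$ are impossible in this generality, since triangle-freeness is a special case [Alo02].

**Basis-independent structure.** Section 3 treats a class for which the dependence on $\epsilon$ in [KS03] persists.

- Over a field of characteristic zero, every algebraic property of tensors that is preserved by linear maps can be tested, with one-sided error, from a random subtensor of side $O(1/\epsilon)$. The constant depends on the property, and no infinite entries are involved (Theorem 3.1).

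Over $\mathbb C$, this covers border rank at most $d$ and slice rank at most $d$. (The latter is algebraic by [ST16].)

**Necessity of the assumptions.** We show the following in Section 4.

- For every quasi-projective variety over an algebraically closed field that is not projective, some hereditary algebraic property of $n\times n$ matrices requires $\Omega(\sqrt n)$ queries, even with adaptivity and two-sided error. The same holds for the real projective line (Theorem 4.2).

### 1.2 Related work

The query complexity of rank testing was improved in [LWW14, BLWZ19]. Parnas and Ron [PR03] gave testers for Euclidean metrics, tree metrics and ultrametrics, and Bao, Kannan and Waingarten [BKW25] studied general metrics.

The closest work on infinite alphabets is that of Tan and Teske [TT26]. They show that an extendable metric family given by a local predicate is testable with one-sided error exactly when it satisfies two conditions, packing amplification and completion stability. They then verify or refute these conditions for individual families. Theorem 2.5 establishes packing amplification for every predicate given by polynomial equations. We do not treat inequalities, so our results do not subsume the testers for real metrics.

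For finite alphabets, testability of hereditary properties is due to Alon and Shapira [AS08] for graphs, Rödl and Schacht [RS09] for hypergraphs, and Austin and Tao [AT10] for colored directed hypergraphs. A finite set is a projective variety, so Theorem 2.4 extends these theorems. Its proof uses the last of them.

The obvious reduction to a finite alphabet does not work. It would record the tuples of indices on which a polynomial vanishes, and repair the resulting hypergraph. But the repaired hypergraph need not come from any array, and a negligible fraction of the tuples may touch every entry. We instead color each position by equations that tie its entry to entries involving a few sampled indices.

Passing to an exchangeable limit with auxiliary indices follows [Ald81, Tao07, AT10]. Our Lemma 2.2 is an algebraic counterpart of the conditional independence used there, and its proof resembles finite satisfiability arguments in model theory. Reduction modulo a triangular system of equations goes back to Ritt [Rit50].

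Robustness of functional equations was studied by Rubinfeld and Sudan [RS96] and by Rubinfeld [Rub99]. For particular equations they obtain an exact solution on the whole domain, which is more than Corollary 2.6 provides. The passage from arrays to groups in that corollary follows the proofs of arithmetic removal in [Sha10, KSV12].

Section 3 combines the iterative analysis of [KS03] with structure theorems of Draisma [Dra19] and of Bik, Draisma, Eggermont and Snowden [BDES23]. Briët and Castro-Silva [BC24] study tensor ranks under random restrictions in a different regime, where a constant fraction of the indices is kept.

### 1.3 Preliminaries

An *array* of order $r$ and side $n$ over an alphabet $\Sigma$ is a map $A:[n]^r\to\Sigma$. The elements of $[n]$ are *indices*, and those of $[n]^r$ are *positions*. For a map $\phi$ into $[n]$, put
$$A^\phi(t_1,\dots,t_r)=A(\phi(t_1),\dots,\phi(t_r)).$$
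For $S\subseteq[n]$, the *subarray* $A[S]$ is $A^\phi$, where $\phi$ enumerates $S$. A random subarray of side $k$ comes from a uniformly random $k$-element set $S$.

**Definition 1 (Properties).** A *property* $X$ is a sequence of sets $X_n\subseteq\Sigma^{[n]^r}$. It is *hereditary* if $A^\phi\in X_k$ whenever $A\in X_n$ and $\phi:[k]\to[n]$ is injective. If $\Sigma$ is $F^m$, or a quasi-projective variety over a field $F$, then $X$ is *algebraic* if every $X_n$ is Zariski closed.

For $\Sigma\subseteq\mathbb P^{m-1}(F)$, closed sets are defined by polynomials that are homogeneous in the $m$ coordinates of each entry.

**Definition 2 (Testing).** An array of side $n$ is *$\epsilon$-far* from $X$ if it differs from every member of $X_n$ in at least $\epsilon n^r$ positions. A *tester* queries entries, accepts members of $X$ with probability at least $2/3$, and rejects $\epsilon$-far arrays with probability at least $2/3$. Its error is *one-sided* if it always accepts members of $X$.

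A *coloring* of $[n]$ assigns an element of a finite palette to each $r$-tuple of distinct indices. Hereditary properties of colorings are defined as for arrays.

**Theorem 1.1 (Austin and Tao [AT10]).** *Fix $r$, a finite palette and a hereditary property $\mathcal Q$ of colorings. For every $\eta>0$ there are $k$ and $\delta>0$ with the following property. If $n\ge k$, and a coloring of $[n]$ restricts to a member of $\mathcal Q$ on at least a $(1-\delta)$-fraction of the $k$-element sets, then it differs from some member of $\mathcal Q$ on at most an $\eta$-fraction of the tuples.*

### 1.4 A technical lemma

We need one elementary fact about exchangeable events.

**Lemma 1.2.** *Let $B_0,B_1,\dots$ be events whose joint distribution is unchanged when any two of them are interchanged. Almost surely, if $B_0$ occurs then so does some $B_s$ with $s\ge1$.*

*Proof.* For $0\le s\le L$, consider the event that $B_s$ is the only one of $B_0,\dots,B_L$ to occur. These events are disjoint and equally likely, so each has probability at most $1/(L+1)$. Take $s=0$ and let $L\to\infty$. ∎

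## 2 General algebraic structure

We first prove a statement about sequences of arrays. The three theorems that follow it are obtained by applying it to a sequence of counterexamples.

### 2.1 Asymptotic identities

Fix $r,m\ge1$ and a countable Noetherian commutative ring $K$. For each $j$, let $F_j$ be a field with a homomorphism $K\to F_j$. Let $A_j$ be an array of order $r$ and side $n_j$ over $F_j^m$, where $n_j\to\infty$.

Consider polynomials over $K$ in variables $x_{t,i}$, for $t\in\mathbb N^r$ and $i\in[m]$. The variable $x_{t,i}$ stands for coordinate $i$ of the entry at position $t$. Call $f$ an *asymptotic identity* if
$$\Pr_\phi\,[f(A_j^\phi)=0]\to1\qquad\text{as }j\to\infty,$$
where $\phi$ maps the indices into $[n_j]$ independently and uniformly.

**Theorem 2.1.** *For every $\epsilon>0$ there are $j$ and a set $E\subseteq[n_j]^r$ with $|E|\ge(1-\epsilon)n_j^r$, such that $f(A_j)=0$ for every asymptotic identity $f$ that involves only positions in $E$.*

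One set $E$ serves all identities, including those of very high degree and those that involve all $n_j$ indices.

*Proof.* We pass to a limit and describe most of its entries by equations from a finite list. We then apply Theorem 1.1 to the coloring that records these equations.

**The limit.** Add to $\mathbb N$ a countably infinite set of new indices, called *anchors*, and let $I$ be the union. Let $R$ be the countable ring $K[x_{t,i}:t\in I^r,\ i\in[m]]$. A map $\phi:I\to[n_j]$ determines the prime ideal
$$\mathfrak p_j(\phi)=\{f\in R: f(A_j^\phi)=0\}.$$
A uniformly random $\phi$ makes this a random ideal $\mathfrak p_j$.

The ideals of $R$ form a closed subset of the compact metrizable space $\{0,1\}^R$. After passing to a subsequence, $\mathfrak p_j$ therefore converges in distribution to a random ideal $\mathfrak p$. Thus probabilities converge for every event that depends on the membership of finitely many polynomials. The distribution of $\mathfrak p$ is invariant under permutations of $I$, and almost surely $\mathfrak p$ contains all asymptotic identities.

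For $c\in K$, membership of $c$ in $\mathfrak p_j$ is not random, so it is eventually constant. Hence $\mathfrak p\cap K$ is almost surely a fixed ideal $\mathfrak k$. Since $\mathfrak k$ is finitely generated, it maps to zero in $F_j$ for all large $j$. We consider only such $j$.

**Rules.** The *support* of $x_{t,i}$ is the set of indices in $t$ that are not anchors. For each $0\le l\le r$, enumerate the variables with support $[l]$ as $y_{[l],1},y_{[l],2},\dots$. For $l=r$ there are $m\cdot r!$ of them. For an $l$-element set $e\subset\mathbb N$, obtain $y_{e,a}$ from $y_{[l],a}$ by renaming indices along the increasing bijection $[l]\to e$. The *predecessors* of $y_{e,a}$ are the variables $y_{e,a'}$ with $a'<a$, and all variables whose support is a proper subset of $e$.

A *rule* of degree $D\ge1$ for a variable $y$ is a polynomial
$$g=hy^D+h_{D-1}y^{D-1}+\dots+h_0$$
whose coefficients are polynomials in the predecessors of $y$. An ideal *obeys* this rule if it contains $g$ but not $h$. We also allow an empty rule of degree $\infty$, which is always obeyed.

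A rule is *minimal* for an ideal if it is obeyed and no rule of smaller degree for the same variable is obeyed. Each variable has countably many rules, and for every ideal at least one of them is minimal. Minimality of a given rule is a Borel condition.

The next lemma says that the rest of the array gives no relation of lower degree than the predecessors do.

**Lemma 2.2.** *Almost surely, the following holds for every variable $y=y_{e,a}$. Let $D$ be the degree of a rule for $y$ that is minimal for $\mathfrak p$. Let $f\in\mathfrak p$ have degree less than $D$ in $y$. Suppose that every other variable of $f$ is a predecessor of $y$ or has support not containing $e$. Then all coefficients of $f$, as a polynomial in $y$, belong to $\mathfrak p$.*

*Proof.* Fix a polynomial $g$ of positive degree in $y$ whose other variables are as in the statement, and let $h$ be its leading coefficient. Let $W_0$ be the set of indices of $\mathbb N\setminus e$ that occur in $g$. Choose disjoint sets $W_1,W_2,\dots$ of anchors that do not occur in $g$, together with bijections $W_0\to W_s$. Obtain $g_s,h_s$ from $g_0=g$ and $h_0=h$ by renaming along these bijections.

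Renaming fixes $y$ and its predecessors. A variable with support $e'\not\supseteq e$ becomes a variable with support $e'\cap e\subsetneq e$, which is a predecessor of $y$. So for $s\ge1$ the polynomial $g_s$ is a rule for $y$, of the same degree as $g$.

Let $B_s$ be the event that $g_s\in\mathfrak p$ and $h_s\notin\mathfrak p$. Swapping two of the sets $W_s$ interchanges the corresponding events and fixes the others. By Lemma 1.2, almost surely $B_0$ implies that $\mathfrak p$ obeys a rule of the same degree as $g$. As $R$ is countable, this holds for all $y$ and $g$ simultaneously.

Now suppose that some coefficient of $f$ lies outside $\mathfrak p$. Delete the terms whose coefficients lie in $\mathfrak p$. The result is a polynomial $g\in\mathfrak p$ with leading coefficient outside $\mathfrak p$, so its degree in $y$ is positive. Then $\mathfrak p$ obeys a rule of degree less than $D$, a contradiction. ∎

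**A finite palette.** Put $\eta=\epsilon/(3\cdot r!)$ and $b_r=m\cdot r!$. For $l=r,r-1,\dots,0$, in this order, do the following.

1. If $l<r$, choose $b_l$ so large that $a\le b_l$ for every variable $y_{e,a}$ with $|e|=l$ that occurs in a rule listed so far.
2. For each $a\le b_l$, list finitely many rules for $y_{[l],a}$. Make the lists long enough that, with probability at least $1-2^{-r}\eta/4$, each of them contains a rule that is minimal for $\mathfrak p$.

Call $y_{e,a}$ *active* if $a\le b_{|e|}$. Transport the lists to all active variables along increasing bijections. Every listed rule then involves only active variables.

A *color* is either *blank* or a choice of one listed rule for each active variable with support contained in $[r]$. There are finitely many colors. Let $\gamma(\mathfrak p)$ choose the first minimal rule in each list, and let it be blank if some list contains no minimal rule. By invariance and a union bound over the subsets of $[r]$,
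$$\Pr[\gamma(\mathfrak p)\text{ is blank}]\le\eta/4. \tag{2}$$

The function $\gamma$ depends only on polynomials whose indices are anchors or lie in $[r]$. For a tuple $t\in\mathbb N^r$ of distinct indices, define $\gamma_t$ in the same way, with $t_1,\dots,t_r$ in the roles of $1,\dots,r$. Let $\mathcal Q$ consist, for each $n$, of the colorings of $[n]$ that arise as $t\mapsto\gamma_t(\mathfrak p)$ with positive probability. By invariance, $\mathcal Q$ is hereditary. Let $k$ and $\delta$ be given by Theorem 1.1 for $\mathcal Q$ and $\eta$.

**Coloring a finite array.** Since $\gamma$ is Borel and takes finitely many values, there is a function $\tilde\gamma$ that depends on only finitely many of the same polynomials and satisfies
$$\Pr[\tilde\gamma(\mathfrak p)\ne\gamma(\mathfrak p)]\le\min\{\eta/20,\ \delta/(4k^r)\}. \tag{3}$$
Redefine $\tilde\gamma$ to be blank whenever the ideal fails to obey one of the rules that $\tilde\gamma$ chooses. It still depends on finitely many polynomials, and (3) still holds.

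Let $\sigma$ map the anchors into $[n_j]$. Define a coloring $H_\sigma$ of $[n_j]$ by $H_\sigma(t)=\tilde\gamma(\mathfrak p_j(\phi))$, where $\phi$ extends $\sigma$ and sends $1,\dots,r$ to $t_1,\dots,t_r$.

Choose $\sigma$ at random. A bounded number of random indices are distinct with probability tending to one. So (2), (3) and convergence in distribution give the following for large $j$:

- the expected fraction of blank tuples in $H_\sigma$ is at most $\eta/3$;
- the expected fraction of $k$-element sets on which $H_\sigma$ is not in $\mathcal Q$ is at most $\delta/3$.

By Markov's inequality, we can fix $\sigma$ for which these fractions are at most $\eta$ and $\delta$, respectively. Theorem 1.1 gives a coloring $H'\in\mathcal Q$ of $[n_j]$ that differs from $H_\sigma$ on at most an $\eta$-fraction of the tuples.

Call an $r$-element subset of $[n_j]$ *good* if its increasing enumeration has the same nonblank color in $H_\sigma$ and in $H'$. The fraction of sets that are not good is at most $2\eta\cdot r!=2\epsilon/3$. Let $E$ consist of all orderings of good sets. For large $j$ we have $|E|\ge(1-\epsilon)n_j^r$.

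**Transferring the identities.** The coloring $H'$ arises with positive probability. Hence there is an ideal $\mathfrak q$ that induces $H'$, contains all asymptotic identities, meets $K$ in $\mathfrak k$, and satisfies the conclusion of Lemma 2.2. Let $\mathfrak a=\mathfrak p_j(\phi)$, where $\phi$ extends $\sigma$ and is the identity on $[n_j]$.

Let $Y$ be the finite set of active variables whose support is contained in a good set. For each $y\in Y$, choose such a good set and take the rule that its color assigns to $y$. This rule has three properties:

- it is minimal for $\mathfrak q$, because it comes from $H'$;
- it is obeyed by $\mathfrak a$, because it comes from $H_\sigma$;
- its coefficients involve only active predecessors of $y$, and these lie in $Y$.

Order $Y$ by the size of the support, keeping variables with the same support together and in their given order. The predecessors of $y_{e,a}$ in $Y$ then come before it. Every other variable before it has support not containing $e$.

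We show by induction that every initial segment $Y'$ of $Y$ satisfies
$$\mathfrak q\cap K[Y']\subseteq\mathfrak a. \tag{4}$$
For the empty segment this says $\mathfrak k\subseteq\mathfrak a$, which holds. Otherwise, let $y$ be the last variable of $Y'$, and let $f\in\mathfrak q\cap K[Y']$.

If the rule for $y$ is empty, Lemma 2.2 puts all coefficients of $f$ in $\mathfrak q$. By induction they lie in $\mathfrak a$, so $f\in\mathfrak a$.

If the rule is $g=hy^D+\cdots$, division by $g$ with denominators cleared gives
$$h^Nf=ug+\tilde f,$$
where $N\ge0$, $u,\tilde f\in K[Y']$, and $\tilde f$ has degree less than $D$ in $y$. Since $f,g\in\mathfrak q$, also $\tilde f\in\mathfrak q$. By Lemma 2.2 and induction, the coefficients of $\tilde f$ lie in $\mathfrak a$. As $g\in\mathfrak a$, we get $h^Nf\in\mathfrak a$. The ideal $\mathfrak a$ is prime and does not contain $h$, so $f\in\mathfrak a$. This proves (4).

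Finally, $Y$ contains all variables $x_{t,i}$ with $t\in E$. An asymptotic identity in these variables lies in $\mathfrak q$, and hence in $\mathfrak a$. This means that it vanishes at $A_j$, which proves Theorem 2.1. ∎

### 2.2 Testing up to closure

The next theorem assumes nothing about the property except that it is hereditary.

**Theorem 2.3.** *Let $F$ be a field, and let $X$ be a hereditary property of arrays of order $r$ over $F^m$. For every $\epsilon>0$ there is $k$ such that the following holds. Suppose that $A$ has side $n\ge k$, and that a random subarray of side $k$ lies in $X$ with probability at least $1/3$. Then there is a set $E$ of at least $(1-\epsilon)n^r$ positions such that $A|_E$ lies in the Zariski closure of $\{B|_E:B\in X_n\}$.*

*Proof.* Suppose not, and let $A_j$ be a counterexample for $k=j$. Its side is $n_j\ge j$.

Fix $l$, and for $j\ge l$ let $p_j$ be the probability that a random subarray of $A_j$ of side $l$ lies in $X$. Draw $\lfloor j/l\rfloor$ independent $l$-element sets, and enlarge their union at random to a $j$-element set. By symmetry, that set is uniformly distributed. Heredity gives $p_j^{\lfloor j/l\rfloor}\ge1/3$, so $p_j\to1$.

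For every $n$ and $E\subseteq[n]^r$, consider the ideal of polynomials over $F$ that involve only positions in $E$ and vanish on $X_n$. Choose a finite generating set for each of these ideals. Let $K\subseteq F$ be the countable field generated by all their coefficients. By the previous paragraph, every chosen generator is an asymptotic identity.

Theorem 2.1 now gives $j$ and a set $E$ of at least $(1-\epsilon)n_j^r$ positions such that the generators for $(n_j,E)$ vanish at $A_j$. So $A_j$ is not a counterexample. ∎

Suppose that $F=\mathbb C$ and that $X$ is algebraic. The projection of $X_n$ is then constructible, so its Zariski and Euclidean closures coincide. Thus $A$ can be given the property by changing an $\epsilon$-fraction of its entries and perturbing the others by an arbitrarily small amount.

### 2.3 Entries in a projective variety

For projective alphabets, the closure in Theorem 2.3 adds nothing. This gives our main result.

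**Theorem 2.4.** *Let $\Sigma$ be a projective variety over an algebraically closed field $F$, and let $X$ be a hereditary algebraic property of arrays of order $r$ over $\Sigma$. For every $\epsilon>0$ there is a tester for $X$ with one-sided error. It queries a random subarray whose side is bounded in terms of $X$ and $\epsilon$ alone.*

*Proof.* Embed $\Sigma$ as a closed subset of $\mathbb P^{m-1}(F)$. Let $\hat X$ consist of the arrays of nonzero vectors in $F^m$ that represent members of $X$. Take $k$ from Theorem 2.3, applied to $\hat X$ and $\epsilon/2$. The tester reads a random subarray of side $\min\{k,n\}$, and accepts exactly when it lies in $X$. By heredity, members of $X$ are always accepted. If $n<k$, the tester sees the whole input.

Suppose that $n\ge k$ and that $A$ is accepted with probability at least $1/3$. Represent $A$ by an array $\hat A$ of nonzero vectors, and let $E$ be the set that Theorem 2.3 gives for $\hat A$.

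Over an algebraically closed field, projection along a projective variety maps closed sets to closed sets (the main theorem of elimination theory). Hence $\{B|_E:B\in X_n\}$ is the zero set of a family of multihomogeneous polynomials. These vanish on $\hat X_n$ and involve only positions in $E$, so they vanish at $\hat A$.

Therefore $A|_E=B|_E$ for some $B\in X_n$. The arrays $A$ and $B$ differ in at most $\epsilon n^r/2$ positions, so $A$ is not $\epsilon$-far from $X$. ∎

### 2.4 A removal lemma

For a single identity, the constants can be chosen uniformly.

**Theorem 2.5.** *For all $r,m,k,D$ and $\epsilon>0$ there is $\delta>0$ such that the following holds over every field $F$. Let $P$ be a polynomial of degree at most $D$ in the entries of an array of order $r$ and side $k$ over $F^m$. Let $T\subseteq[k]^r$ be the set of positions that $P$ involves. Suppose that $A$ has side $n$, and that $P(A^\phi)\ne0$ for at most $\delta n^k$ injections $\phi:[k]\to[n]$. Then there is a set $Z$ of at most $\epsilon n^r$ positions such that $P(A^\phi)=0$ for every injection $\phi$ with $\phi(T)\cap Z=\emptyset$.*

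*Proof.* Suppose not, and take a counterexample $(F_j,P_j,A_j)$ for $\delta=1/j$. Each has at least one violation, so $n_j^k\ge j$ and $n_j\to\infty$. After passing to a subsequence, the same monomials $\mu$ occur in all the $P_j$.

Let $K=\mathbb Z[c_\mu]$, with one indeterminate for each of these monomials. Map $c_\mu$ to the coefficient of $\mu$ in $P_j$. Then $\sum_\mu c_\mu\mu$ is an asymptotic identity, and so is each polynomial obtained from it by an injective renaming of indices. Take $j$ and $E$ from Theorem 2.1. The complement of $E$ is a set $Z$ as required for $A_j$, a contradiction. ∎

The following consequence applies, for example, to equations relating $f(x)$, $f(y)$, $f(x+y)$ and $f(x-y)$.

**Corollary 2.6.** *Fix surjective linear forms $\psi_1,\dots,\psi_q:\mathbb Z^s\to\mathbb Z$, a degree $D$, and $\epsilon>0$. There is $\delta>0$ such that the following holds for every finite abelian group $G$, field $F$, function $f:G\to F$, and polynomial $P$ over $F$ of degree at most $D$. If*
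$$P\big(f(\psi_1(x)),\dots,f(\psi_q(x))\big)=0 \tag{5}$$
*for at least a $(1-\delta)$-fraction of $x\in G^s$, then there is $B\subseteq G$ with $|B|\le\epsilon|G|$ such that (5) holds whenever no $\psi_i(x)$ lies in $B$.*

*Proof.* Choose nonzero vectors $w_1,\dots,w_r\in\mathbb Z^s$ that include a basis of $\mathbb Z^s$ and a basis of each $\ker\psi_i$. Put $k=2r$ and $w_{r+1}=\dots=w_k=0$. For each $i$, let $t^i$ be an $r$-tuple of distinct elements of $[k]$, consisting of all $l$ with $\psi_i(w_l)\ne0$ and padded with indices greater than $r$.

Use $G\times[k^2]$ as the index set. For a position whose $G$-components are $z_1,\dots,z_r$, put
$$\lambda_i=\sum_{a=1}^r\psi_i(w_{t^i_a})\,z_a,$$
and let the entry of $A$ there be $(f(\lambda_1),\dots,f(\lambda_q))$.

A map $\phi:[k]\to G\times[k^2]$ with $G$-components $z_1,\dots,z_k$ determines $x(\phi)=\sum_l w_lz_l\in G^s$. This is uniform when $\phi$ is uniform. Coordinate $i$ of $A^\phi(t^i)$ equals $f(\psi_i(x(\phi)))$, so (5) at $x(\phi)$ is a polynomial identity for $A^\phi$. For small $\delta$, Theorem 2.5 gives a set $Z$ of density at most $\epsilon/(2q^2)$ that meets all its injective violations.

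The coefficients of $\lambda_i$ have greatest common divisor one, so its level sets divide the positions into $|G|$ equal parts. Put $g$ in $B$ if, for some $i$, at least a $1/(2q)$-fraction of the level set $\{\lambda_i=g\}$ lies in $Z$. Then $|B|\le\epsilon|G|$.

Suppose that no $\psi_i(x)$ lies in $B$, and choose $\phi$ uniformly subject to $x(\phi)=x$. The vectors $w_l$ with $l$ outside $t^i$ generate $\ker\psi_i$. Since $\psi_i$ is surjective, their combinations with coefficients in $G$ form exactly the kernel of $\psi_i$ on $G^s$. It follows that $\phi(t^i)$ is uniform on $\{\lambda_i=\psi_i(x)\}$.

Thus some $\phi(t^i)$ lies in $Z$ with probability less than $1/2$. The second components of $\phi$ are independent and uniform in $[k^2]$, so $\phi$ fails to be injective with probability less than $1/2$. Some $\phi$ avoids both events, and therefore (5) holds at $x$. ∎

## 3 Basis-independent structure

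In this section we view an array over a field $F$ as a tensor in $(F^n)^{\otimes r}$. A property $X$ is *preserved by linear maps* if $L^{\otimes r}A\in X_{n'}$ for every $A\in X_n$ and every linear map $L:F^n\to F^{n'}$, where $n,n'\ge0$. Such a property is hereditary. Properties that are preserved when a separate linear map is applied to each factor are a special case.

**Theorem 3.1.** *Let $F$ have characteristic zero, and let $X$ be an algebraic property of tensors of order $r$ over $F$ that is preserved by linear maps. There is a constant $D=D(X)$ such that, for every $\epsilon>0$, the property $X$ has a tester with one-sided error that queries a random subtensor of side at most $r\lceil3D/\epsilon\rceil$.*

*Proof.* The tester draws $\lceil3D/\epsilon\rceil$ independent uniform positions, and lets $S$ be the set of their indices. It accepts exactly when $A[S]\in X$. Members of $X$ are always accepted.

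Call a property satisfying the hypotheses a *tensor variety*. We use two published results. The first is Draisma's theorem [Dra19] that every strictly decreasing chain of tensor varieties of order $r$ is finite.

To state the second, let $X$ be a nonempty tensor variety. Let $\mathcal O$ be the quotient of $F[x_t:t\in\mathbb N^r]$ by the ideal of polynomials vanishing on $X$. Given $u$, define the *weight* of a monomial as the vector that counts the occurrences of each index greater than $u$. This grades $\mathcal O$. The part of weight zero, $\mathcal O_u$, is generated by the $x_t$ with $t\in[u]^r$.

The shift theorem [BDES23] gives $u$, a nonzero $h\in\mathcal O_u$, and an isomorphism
$$\mathcal O[1/h]\cong\mathcal O_u[1/h]\otimes\operatorname{Sym}(M).$$
Here $M$ is a polynomial representation, with no trivial summand, of the general linear group on the indices greater than $u$, and the isomorphism is equivariant. Taking a weight basis of $M$, we obtain the only consequence that we use:

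(∗) *The ring $\mathcal O[1/h]$ is a polynomial ring over $\mathcal O_u[1/h]$, in generators that are homogeneous for the weight grading.*

**Lemma 3.2.** *Every nonempty tensor variety $X$ contains a tensor variety $X'\subsetneq X$, possibly empty, with the following property. If $A$ has side $n$ and $A[S]\in X\setminus X'$, then some $B\in X_n$ agrees with $A$ at every position $t$ for which $A[S\cup\{t_1,\dots,t_r\}]\in X$.*

*Proof.* Take $u$ and $h$ as in (∗), and fix a polynomial representing $h$ in the variables $x_t$ with $t\in[u]^r$. Let $X'$ consist of those $A\in X$ with $h(L^{\otimes r}A)=0$ for every linear map $L$ into $F^u$. This is a tensor variety. It is smaller than $X$ because $h$ does not vanish on $X_u$.

First suppose that $S=[u]$ and $h(A[S])\ne0$. Lift each generator $z$ in (∗) to a homogeneous element $\tilde z\in F[x_t][1/h]$ of the same weight. Define a homomorphism $\chi:\mathcal O[1/h]\to F$ as follows. On $\mathcal O_u[1/h]$, it is evaluation at $A[S]\in X_u$. On the generators, put $\chi(z)=\tilde z(A)$, with $A$ padded by zeros. The generators are algebraically independent, so $\chi$ is well defined. The tensor $B(t)=\chi(x_t)$, for $t\in[n]^r$, satisfies all equations of $X_n$ and hence belongs to $X_n$.

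Fix a position $t$, and put $S'=S\cup\{t_1,\dots,t_r\}$. Write $x_t=Q(z)$, where $Q$ has coefficients in $\mathcal O_u[1/h]$. Comparing weights shows that every generator occurring in $Q$ has its weight supported on the indices of $t$.

Lift the coefficients of $Q$ to expressions of weight zero. Then $x_t-Q(\tilde z)$ involves only indices in $S'$. After multiplication by a power of $h$, it is a polynomial vanishing on $X$. If $A[S']\in X$, it therefore vanishes at $A$, which gives $A(t)=B(t)$.

In general, $A[S]\notin X'$ provides a linear map $L:F^S\to F^u$ with $h(L^{\otimes r}A[S])\ne0$. Let $\tilde A$ be the image of $A$ under the linear map
$$F^n\to F^u\oplus F^n,\qquad v\mapsto(L(v|_S),\,v).$$
Its subtensor on the $u$ new indices is $L^{\otimes r}A[S]$, and its subtensor on the old indices is $A$. Its subtensor on the new indices together with those of $t$ is a linear image of $A[S']$. Apply the first case to $\tilde A$, and restrict the result to the old indices. ∎

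We return to the theorem. Applying Lemma 3.2 repeatedly produces a chain
$$X=X^0\supsetneq X^1\supsetneq\dots\supsetneq X^D=\emptyset,$$
which is finite by Draisma's theorem. This defines $D$. Let the *level* of a set $S$ be the number of members of the chain that contain $A[S]$. It is at most $D$, and it does not increase as $S$ grows.

Let $A$ be $\epsilon$-far from $X$, and hence from every $X^i$. Suppose that $S$ has level $i+1>0$, so that $A[S]\in X^i\setminus X^{i+1}$. By Lemma 3.2, for at least an $\epsilon$-fraction of the positions $t$, adding the indices of $t$ takes the subtensor out of $X^i$.

Each draw therefore lowers a positive level with probability at least $\epsilon$. The expected number of draws needed to reach level zero is at most $D/\epsilon$. By Markov's inequality, the tester rejects with probability at least $2/3$. ∎

For matrices of rank at most $d$, one can take $X^i$ to be the matrices of rank at most $d-i$. This recovers the side length $O(d/\epsilon)$ of [KS03].

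## 4 Necessity of the assumptions

We show that Theorem 2.4 fails without projectivity, and that it fails over the reals. The argument uses a collision bound of the kind found in [PR03, KS03].

**Lemma 4.1.** *Let $F$ be an infinite field. Any tester for the property that an $n\times n$ matrix over $F$ satisfies (1) for all distinct $u,v,w$ needs $\Omega(\sqrt n)$ queries, for $\epsilon=1/5$ and even $n$. This holds even for adaptive testers with two-sided error.*

*Proof.* Fix a set of $n$ elements of $F$. Given labels $a_1,\dots,a_n$ from this set, put $A_{uv}=1/(a_u-a_v)$ if $a_u\ne a_v$, and $A_{uv}=0$ otherwise. We compare two distributions on the labels.

In the first, the labels are a random ordering of the set. Then (1) holds, since clearing denominators turns it into $(a_w-a_u)+(a_u-a_v)+(a_v-a_w)=0$.

In the second, the indices are paired by a random perfect matching. Both members of a pair get the same label, and different pairs get distinct random labels. Let $u<v$ be paired, and let $w$ be any other index. Then $A_{wu}=-A_{vw}\ne0$, so the left side of (1) equals $-A_{vw}^2$ for every value of $A_{uv}$. One of the entries at $(v,w)$ and $(w,u)$ must therefore be changed.

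There are $n(n-2)/2$ such requirements, and each position occurs in at most two of them. For $n\ge10$, the matrix is thus $1/5$-far from the property.

A tester making $s$ queries touches at most $2s$ indices. Reveal their labels to it. Under the second distribution, as long as no pair has been seen, a new index completes a pair with probability at most $2s/(n-2s)$. Otherwise its label is uniform among the labels not yet seen, exactly as under the first distribution.

The two acceptance probabilities therefore differ by at most $4s^2/(n-2s)$. For $s\le\sqrt n/4$ and large $n$, this is less than $1/3$. ∎

**Theorem 4.2.** *Let $\Sigma$ be either a quasi-projective variety over an algebraically closed field that is not projective, or the real projective line. Then some hereditary algebraic property of $n\times n$ matrices over $\Sigma$ requires $\Omega(\sqrt n)$ queries, for $\epsilon=1/5$ and even $n$. Consequently, over an algebraically closed field, all hereditary algebraic properties with entries in a quasi-projective variety are testable if and only if that variety is projective.*

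*Proof.* In each case we find a closed set $C\subseteq\Sigma$ and a regular function $\psi:C\to F$ whose image contains all entries used in Lemma 4.1.

In the first case, the projective closure of $\Sigma$ has a point outside $\Sigma$. Join it to a point of $\Sigma$ by an irreducible curve within that closure, and let $C$ be the intersection of the curve with $\Sigma$. Then $C$ is closed in $\Sigma$. It is an irreducible curve that is not complete, so it is affine. Noether normalization gives a surjective regular function $\psi:C\to F$.

For the real projective line, take $C=\Sigma$ and $\psi([z_0:z_1])=2z_0z_1/(z_0^2+z_1^2)$. The image is $[-1,1]$, which contains all entries arising from the labels $1,\dots,n$.

Consider the property that all entries lie in $C$ and that their images under $\psi$ satisfy (1). It is hereditary and algebraic. Lift the two distributions of Lemma 4.1, using one fixed preimage for each value. Matrices from the first distribution have the property. Those from the second are $1/5$-far from it, since applying $\psi$ to a repair would repair the original matrix. Queries to the lifted matrices reveal nothing further, so the lower bound carries over.

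The last assertion follows by combining this with Theorem 2.4. ∎
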